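# Output feedback exponential stabilization of a 1-D wave equation with unknown Lipschitz nonlinearities in the domain and at the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional wave equation with an unknown in-domain force $g(x,w)$, an unknown spring law $k(w)$ at the uncontrolled end, and an arbitrary disturbance matched with the boundary control. The functions $g$ and $k$ are time-invariant, vanish at $w=0$, and are globally Lipschitz in $w$ with an unknown constant of any size. The wave speed and the damping coefficient $q\neq\pm1$ at the uncontrolled end are known. We construct a single switching controller, using only the two end displacements, that makes the state of every such plant decay exponentially from every finite-energy initial state. The matched disturbance is removed by an ideal cancellation loop. The unmatched nonlinearities are handled by a probing signal made of thin pulses of widely separated heights. If a bound on the Lipschitz constant is known, the design also gives input-to-state stability with respect to bounded unmatched disturbances. The decay rate and the overshoot come from compactness arguments and are not explicit.

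## 1. Introduction

This paper is about stabilizing a string whose force laws are unknown:

$$
\left\{\begin{array}{l}
w_{tt}(x,t)=w_{xx}(x,t)+g(x,w(x,t)),\quad 0<x<1,\ t>0,\\[1mm]
w_x(0,t)=-q\,w_t(0,t)-k(w(0,t)),\\[1mm]
w_x(1,t)=u(t)+f(w(\cdot,t),w_t(\cdot,t))+d(t),\\[1mm]
w(x,0)=w_0(x),\quad w_t(x,0)=w_1(x),\\[1mm]
y_m(t)=\{w(0,t),\,w(1,t)\}.
\end{array}\right.\tag{1.1}
$$

The state $(w,w_t)$ lies in $\mathbb H=H^1(0,1)\times L^2(0,1)$, the control is $u$, and the measurement is $y_m$. The real number $q\ne\pm1$ is known. The continuous map $f:\mathbb H\to\mathbb R$ and the signal $d\in L^2_{loc}[0,\infty)$ are unknown, and we call $F(t)=f(w(\cdot,t),w_t(\cdot,t))+d(t)$ the matched disturbance.

The pair $\theta=(k,g)$ is also unknown. We write $\theta\in\Theta_L$ if $g$ is measurable in $x$ and, for all $x,p,p'$,

$$
k(0)=g(x,0)=0,\qquad |k(p)-k(p')|\le L|p-p'|,\qquad |g(x,p)-g(x,p')|\le L|p-p'|.
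$$

No sign condition or parametrization is assumed. For instance, $g$ may be $a(x)w$, $a(x)\sin w$ or $a(x)\max(w,0)$, with any $a\in L^\infty(0,1)$.

We construct one controller, depending only on $q$, such that for every $L$ and every $\theta\in\Theta_L$,

$$
\|(w(\cdot,t),w_t(\cdot,t))\|_{\mathbb H}\le Me^{-\mu t}\|(w_0,w_1)\|_{\mathbb H},
$$

where $M,\mu>0$ depend only on $q$ and $L$ (Theorem 5.1).

Our starting point is the work of Zhou and Weiss [15, 16]. They obtained exponential stability from the same two measurements when $g=0$ and the left end carries a known linear negative spring or negative damper. Their method is active disturbance rejection, which Humaloja and Paunonen [4] have extended to abstract boundary control systems. In these works the uncertainty enters through the control channel, where it can be estimated and subtracted. The terms $g$ and $k$ in (1.1) cannot be subtracted.

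For known nonlinearities, exact controllability of the semilinear string is due to Zuazua [17]. Global output feedback stabilization of known Lipschitz semilinear hyperbolic systems is due to Strecker, Aamo and Cantoni [12, 13]. For unknown plants, there is a large adaptive theory of linear hyperbolic equations [1, 2]. Paranjape and Chung [8] treat output tracking with unknown distributed nonlinearities, using the full state and finite-gain conditions. Krstic [5] treats a transport equation with an unknown Volterra nonlinearity, and obtains local stability and asymptotic regulation from the full state. We know of no earlier global stabilization result for a boundary-controlled wave equation with an arbitrary unknown Lipschitz in-domain nonlinearity, even with state feedback and known $L$.

There is a reason to expect such a result to fail. Xie and Guo [14] showed that a scalar discrete-time system with an unknown $L$-Lipschitz nonlinearity can be kept bounded by feedback only if $L<3/2+\sqrt2$; see [6] for vector systems. For larger $L$, the state keeps reaching amplitudes at which the nonlinearity has not yet been observed. The travel time along the string creates the same danger in (1.1).

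We avoid it by using tall thin pulses, which visit large amplitudes but leave only a bounded wave behind. That short waves record ray integrals of a nonlinearity is known in inverse problems; see Sá Barreto and Stefanov [9]. Here, however, the experiment cannot be repeated from a known state, and it is distorted by the unknown wave that it excites. The main new step, Theorem 3.1, deals with this. After one suitable experiment, the models that fit the data fall into finitely many classes, and the models in the $\nu$-th class nearly agree at a preassigned amplitude $R_\nu$. The controller is then arranged so that the state cannot outgrow that amplitude without refuting the whole class.

The other ingredients are borrowed: solving the equation sidewise [17], prediction along characteristics [12], control based on unfalsified models with a compactness bound on the number of mistakes [3, 10], and searching through an increasing family of designs [7]. The robustness notion in Section 6 is that of Sontag [11].

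The result concerns what feedback can achieve, and it is not a practical tuning rule. The constants are not explicit, the rate $\mu$ is not prescribed, and the measurements are exact. As in [15, 16], the cancellation of $F$ uses an ideal algebraic loop.

Section 2 removes $F$ and reduces (1.1) to a scalar integral equation. The probing signal is constructed in Section 3 and the controller in Section 4. Section 5 proves the main theorem, and Section 6 adds unmatched disturbances.

## 2. Disturbance estimator design

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $q$ and $L$. We put

$$
\alpha=\frac{1-q}{2},\qquad b=\frac{1+q}{1-q},\qquad y(t)=\alpha\,w(0,t).
$$

Both $\alpha$ and $b$ are nonzero. For an interval $J$, $\|y\|_J$ is the larger of $\sup_J|y|$ and the Lipschitz constant of $y$ on $J$.

### 2.1. Cancellation of the matched disturbance

Let $U\in H^1_{loc}[0,\infty)$ be a command with $U(0)=w(1,0)$. We use a scalar version of the estimator in [15], namely a stable filter followed by its inverse:

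$$
\dot\xi=-\xi+u,\quad \xi(0)=0,\qquad \zeta=w(1,\cdot)-U-\xi,\qquad u=-(\dot\zeta+\zeta).\tag{2.1}
$$

The signal $\dot\zeta+\zeta$ collects everything other than $u$ that drives the tracking error $w(1,\cdot)-U$, including $F$. Like the estimate in [15], it contains $u$ itself, so (2.1) determines $u$ only when it is connected to the plant.

Equations (2.1) give $(\frac{d}{dt}+1)(w(1,\cdot)-U)=0$. Hence

$$
w(1,t)=U(t),\qquad u(t)=w_x(1,t)-F(t).\tag{2.2}
$$

Conversely, (2.2) implies (2.1) with $\zeta=-\xi$, as well as the third line of (1.1). If the actuator imposes the displacement $w(1,t)$ directly, (2.1) is not needed.

**Lemma 2.1.** *Let $\theta\in\Theta_L$, let a state $X_0\in\mathbb H$ be given at time $t_0$, and let $U\in H^1(t_0,t_0+1)$ satisfy $U(t_0)=w(1,t_0)$. The first two lines of (1.1), with $w(1,t)=U(t)$, have a unique solution in $C([t_0,t_0+1];\mathbb H)$. On this time interval,*

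$$
\sup_t\|(w,w_t)\|_{\mathbb H}+\|w(0,\cdot)\|_{H^1}+\|w_x(1,\cdot)\|_{L^2}\le C\big(\|X_0\|_{\mathbb H}+\|U\|_{H^1}\big).
$$

**Proof.** First replace $g(x,w)$ and $k(w(0,t))$ by given bounded functions $g^\circ$ and $k^\circ$. The variables $w^\pm=w_t\pm w_x$ satisfy

$$
(\partial_t\mp\partial_x)w^\pm=g^\circ,\qquad w^-(0,t)=bw^+(0,t)+(1+b)k^\circ(t),\qquad w^+(1,t)=2\dot U(t)-w^-(1,t).
$$

Integration along characteristics gives the unique solution and the estimate, with $\sup|g^\circ|+\sup|k^\circ|$ added on the right. For $X_0=0$ and $U=0$ it also gives $|w(x,t)|\le C\int_{t_0}^t m(\tau)\,d\tau$, where $m(\tau)$ is the supremum of $|g^\circ|+|k^\circ|$ up to time $\tau$. So the Picard iteration for the nonlinear problem converges uniformly. Gronwall's inequality gives uniqueness and bounds $\sup|w|$, which proves the estimate. $\square$

### 2.2. The reduced equation

Define

$$
\kappa(p)=\tfrac12k(p/\alpha),\qquad G(\sigma,p)=\tfrac14g(\sigma/2,p),\qquad W(s,t)=w\big(\tfrac{t-s}2,\tfrac{t+s}2\big),
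$$

where $0\le\sigma\le2$ and $0\le s\le t\le s+2$. D'Alembert's formula, with $x$ as the evolution variable, reads

$$
\left\{\begin{aligned}
W(s,t)&=y(t)+b\,y(s)-S(s,t),\\
S(s,t)&=\int_s^t\Big[\kappa(y(\tau))+\int_0^{\tau-s}G\big(\sigma,W(\tau-\sigma,\tau)\big)\,d\sigma\Big]d\tau .
\end{aligned}\right.\tag{2.3}
$$

For any model $\theta$ and any continuous $y$, we take (2.3) as the definition of $S=S_\theta[y]$, and we set

$$
N_\theta[y](t)=S_\theta[y](t-2,t).
$$

This number depends only on $y|_{[t-2,t]}$, and the construction commutes with time shifts.

To compare models, put, for $h\in L^\infty(0,2)$ and $R>0$,

$$
\|h\|_*=\max_{0\le t\le2}\Big|\int_0^th\Big|,\qquad
\operatorname{dist}_R(\theta,\tilde\theta)=\frac1R\sup_{|p|\le R}\Big(|\kappa(p)-\tilde\kappa(p)|+\|G(\cdot,p)-\tilde G(\cdot,p)\|_*\Big).
$$

The Arzelà–Ascoli theorem, applied to $\kappa$ and to the primitives in $\sigma$, gives two facts. Closed balls of $L^\infty(0,2)$ are compact for $\|\cdot\|_*$, and $\Theta_L$ is totally bounded for each $\operatorname{dist}_R$.

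For $r>0$ let $\theta^r=(k(r\,\cdot)/r,\ g(\cdot,r\,\cdot)/r)$. This scaling maps $\Theta_L$ onto itself, and

$$
N_{\theta^r}[y/r]=N_\theta[y]/r,\qquad \operatorname{dist}_R(\theta^r,\tilde\theta^r)=\operatorname{dist}_{rR}(\theta,\tilde\theta).\tag{2.4}
$$

**Lemma 2.2.** *Let $\theta,\tilde\theta\in\Theta_L$, $J=[t_1,t_2]$, $J'=[t_1-2,t_2]$ and $y,\tilde y\in C(J')$. Then (2.3) has a unique continuous solution for $s,t\in J'$ with $0\le t-s\le2$, and $S_\theta[0]=0$. Moreover:*

*(i) $|S_\theta[y](s,t)-S_\theta[\tilde y](s,t)|\le C\int_s^t|y-\tilde y|$.*

*(ii) $S$ is of class $C^1$, with*

$$
\begin{aligned}
\partial_tS(s,t)&=\kappa(y(t))+\int_0^{t-s}G(\sigma,W(t-\sigma,t))\,d\sigma,\\
-\partial_sS(s,t)&=\kappa(y(s))+\int_0^{t-s}G(\sigma,W(s,s+\sigma))\,d\sigma,
\end{aligned}\tag{2.5}
$$

*and $\|N_\theta[y]-N_\theta[\tilde y]\|_J\le C\sup_{J'}|y-\tilde y|$.*

*(iii) If $R\ge C\|y\|_{J'}$, then $\|N_\theta[y]-N_{\tilde\theta}[y]\|_J\le CR\operatorname{dist}_R(\theta,\tilde\theta)^{1/2}$.*

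*(iv) If $t_2-t_1\le7$, then*

$$
\|y-\tilde y\|_J\le C\sup_{[t_1-2,t_1]}|y-\tilde y|+C\big\|(y-N_\theta[y])-(\tilde y-N_\theta[\tilde y])\big\|_J .
$$

**Proof.** Fix $(s,t)$. For two solutions $S,\tilde S$, let $m(\sigma)$ be the maximum of $|S-\tilde S|(s',t')$ over $s\le s'\le t'\le t$ with $t'-s'=\sigma$. Integrating in (2.3) first with respect to $\tau$, we obtain

$$
m(\sigma)\le C\int_s^t|y-\tilde y|+C\int_0^\sigma m .
$$

This Volterra structure gives existence by Picard iteration. Gronwall's inequality gives uniqueness and (i).

Formulas (2.5) follow from Fubini's theorem, since their right sides are continuous. Together with (i), they give the estimate in (ii). For (iv), Gronwall's inequality and (i) bound $\sup_J|y-\tilde y|$, and then (ii) bounds the Lipschitz constant.

For (iii), put $\delta=\operatorname{dist}_R(\theta,\tilde\theta)$, and note that $\delta\le C$. Let $0\le a\le2$ and $\|\psi\|_{[0,a]}\le R$. Freezing $\psi$ on each of $n$ equal subintervals gives

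$$
\Big|\int_0^a(G-\tilde G)(\sigma,\psi(\sigma))\,d\sigma\Big|\le\inf_{n\ge1}\Big(2nR\delta+\frac{CR}n\Big)\le CR\sqrt\delta .
$$

By (i), (2.5) and the hypothesis on $R$, both $y$ and $W$ are bounded by $R$, and $W$ is $R$-Lipschitz in each variable. So the last estimate applies along both families of characteristics, and $|\kappa(y)-\tilde\kappa(y)|\le R\delta$. Now write

$$
G(\sigma,W)-\tilde G(\sigma,\tilde W)=(G-\tilde G)(\sigma,W)+O(|S-\tilde S|).
$$

Inserted in (2.3), this gives $m(\sigma)\le CR\sqrt\delta+C\int_0^\sigma m$, hence $|S-\tilde S|\le CR\sqrt\delta$. Inserted in (2.5), it gives the same bound for the derivatives. $\square$

We choose the command

$$
U(t)=\begin{cases}(1-t)\,w(1,0)+t\,b\,y(0),&0\le t\le1,\\ b\,y(t-1)+v(t+1),&t\ge1,\end{cases}\tag{2.6}
$$

where $v$ is locally Lipschitz and $v(2)=0$. Since $w(1,t)=W(t-1,t+1)$, equations (2.2) and (2.3) give

$$
y(t)=v(t)+N_\theta[y](t),\qquad t\ge2.\tag{2.7}
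$$

It remains to stabilize (2.7). The signal $y$ is measured, $\theta$ is unknown, and $v(t)$ must be chosen by time $t-1$.

## 3. Probing signal design

In this section $L$ is fixed and time is shifted so that the experiment begins at $t=0$. A *probe* is a Lipschitz function $\Pi:\mathbb R\to\mathbb R$ that vanishes outside $[0,2]$ and satisfies $\|\Pi\|_{L^1}\le2$. We first show that the wave left behind by a probe is bounded independently of the height of the probe.

**Lemma 3.1.** *There is $C_0\ge1$, depending only on $q$ and $L$, with the following property. Let $\Pi$ be a probe, $\theta\in\Theta_L$, $a\in\{2,6\}$ and $y\in C[-2,a]$, with*

$$
\|y\|_{[-2,0]}\le1,\qquad \|y-\Pi-N_\theta[y]\|_{[0,a]}\le1 .
$$

*Put $\bar y=y-\Pi$ and*

$$
Z(t,\sigma)=b\,\bar y(t-\sigma)-S_\theta[y](t-\sigma,t),\qquad t,\sigma\in[0,2].
$$

*Then $C_0$ bounds the supremum norm and the total variation of $\bar y$ on $[-2,2]$, and of every $Z(t,\cdot)$ on $[0,2]$. If $a=6$, then also $\|y\|_{[4,6]}\le C_0$.*

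**Proof.** Lemma 2.2(i) gives $|\bar y(t)|\le C+C\int_0^t|\bar y|$ on $[0,a]$. Hence $\sup|\bar y|$, $\|y\|_{L^1}$ and $\sup|S|$ are at most $C$. By (2.5),

$$
|\partial_tS(s,t)|\le C(1+|y(t)|),\qquad |\partial_sS(s,t)|\le C(1+|y(s)|).
$$

Integrating these inequalities bounds the variations of $N_\theta[y]$ and of $\sigma\mapsto S(t-\sigma,t)$, and therefore those of $\bar y$ and $Z(t,\cdot)$. If $a=6$, then $y=\bar y$ on $[2,6]$, and Lemma 2.2(ii) gives the last claim. $\square$

With $Z$ we associate the kernel $A(t,\sigma)=Z(t,\sigma)-Z(0,\sigma)$. For any bounded kernel on $[0,2]^2$ we write

$$
(Ah)(t)=\int_0^2A(t,\sigma)h(\sigma)\,d\sigma,\qquad \|A\|_\square=\max_{0\le t\le 2}\Big\|\int_0^tA(\tau,\cdot)\,d\tau\Big\|_{L^1(0,2)},
$$

so that $\|Ah\|_*\le\|A\|_\square\|h\|_\infty$.

Let $\mathcal A_0$ be the set of continuous kernels with $|A|\le2C_0$ and $\operatorname{Var}A(t,\cdot)\le2C_0$ for all $t$. Let $\mathcal A$ be its $\|\cdot\|_\square$-closure among the measurable kernels bounded by $2C_0$.

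The set $\mathcal A$ is compact. Indeed, a sequence in $\mathcal A_0$ has a weak\* convergent subsequence. The primitives in $t$ are equi-Lipschitz, and by Helly's theorem they take values in a compact subset of $L^1(0,2)$. Along a further subsequence they therefore converge in $C([0,2];L^1)$, necessarily to the primitive of the weak\* limit.

A pulse of mass $\lambda$ will let us observe $G$ through the operator $b\lambda+A$. This operator is unknown and may be singular. The next lemma shows that one mass from a fixed finite list always works.

**Lemma 3.2.** *For every $\gamma>0$ there are $0<\lambda_1<\dots<\lambda_I\le1$ and $c>0$ such that each $A\in\mathcal A$ has an index $i$ for which*

$$
\|h\|_\infty\le L\ \text{ and }\ \|(b\lambda_i+A)h\|_*\le c\quad\Longrightarrow\quad\|h\|_*\le\gamma.\tag{3.1}
$$

**Proof.** The set $\mathcal F=\{h:\|h\|_\infty\le L,\ \|h\|_*\ge\gamma\}$ is compact for $\|\cdot\|_*$, and we may assume that it is nonempty.

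Each $A\in\mathcal A$ is a compact operator on $L^2(0,2)$, so it has at most countably many eigenvalues. As $b\ne0$, there is $\lambda\in(0,1]$ such that $b\lambda+A$ is injective. Convergence in $\mathcal F$ implies weak convergence in $L^2$, so $h\mapsto\|(b\lambda+A)h\|_*$ is continuous on $\mathcal F$. Its minimum is positive; call it $3c_A$.

If $\|A'-A\|_\square<c_A/L$, then $\|(b\lambda+A')h\|_*>c_A$ on $\mathcal F$. Finitely many of these balls cover $\mathcal A$. Take the corresponding values of $\lambda$ and the least $c_A$. $\square$

Trying the masses one after another would not help, because $A$ changes from one experiment to the next. We try them all in one experiment, by superposing pulses of widely separated heights. At a given amplitude only the lower pulses contribute to the observed mass. Thus different amplitudes see different masses $\lambda_i$, but the same $A$.

**Theorem 3.1.** *Let $\eta\in(0,1)$ and $\Lambda\ge1$. There are a probe $\Pi$, a number $\varepsilon\in(0,1)$, and radii $R_1,\dots,R_{\nu_*}$ with $R_1\ge\Lambda$ and $R_{\nu+1}\ge\Lambda R_\nu$, such that the following holds. For every $y\in C[-2,2]$ with $\|y\|_{[-2,0]}\le1$, the set*

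$$
E=\{\theta\in\Theta_L:\ \|y-\Pi-N_\theta[y]\|_{[0,2]}\le\varepsilon\}
$$

*has a partition into possibly empty sets $E_1,\dots,E_{\nu_*}$ such that*

$$
\operatorname{dist}_{R_\nu}(\theta,\tilde\theta)\le\eta\qquad\text{for all }\theta,\tilde\theta\in E_\nu .
$$

**Proof.** *Step 1: construction.* Take $\gamma\in(0,1)$, and let $\lambda_1,\dots,\lambda_I$ and $c$ be given by Lemma 3.2. Take $\varepsilon\in(0,\gamma)$. Step 4 will require $C\gamma\le\eta$ and $C\varepsilon\le c$. All constants $C$ below depend only on $q$ and $L$, so these requirements can be met by choosing first $\gamma$ and then $\varepsilon$.

Partition $\mathcal A\times\{h:\|h\|_\infty\le L\}$ into finitely many cells, numbered $1,\dots,K$, of diameter at most $\varepsilon$ for the norm $\|A\|_\square+\|h\|_*$.

Set $\lambda_0=0$, $R_{0,K}=1$ and $\delta_1=\varepsilon$. For $i=1,\dots,I$ in turn, let $\phi_i\ge0$ be the tent function on $[0,\delta_i]$ with integral $\lambda_i-\lambda_{i-1}$, and define

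$$
\begin{gathered}
\Phi_i=\phi_1+\dots+\phi_i,\qquad P_i=\max\{(1+\sup\Phi_i)^2/\varepsilon,\ R_{i-1,K}\},\\
R_{i,j}=\Lambda^jP_i/\gamma\quad(1\le j\le K),\qquad \delta_{i+1}=\varepsilon/R_{i,K}.
\end{gathered}\tag{3.2}
$$

The $\delta_i$ are nonincreasing. The radii $R_\nu$ are the numbers $R_{i,j}$, $i\ge1$, in lexicographic order, and they have the required growth. Write $R_*=R_{I,K}$.

Divide $[0,2]$ into equal *slots* of length at most $\varepsilon/(1+\operatorname{Var}\Phi_I)$. Let $\chi$ consist of two disjoint tents in each slot, with peak values $\pm(R_*+C_0+\sup\Phi_I)$. Make them so thin that $\|\chi\|_{L^1}\le\varepsilon$ and the set $\{\chi\ne0\}$ has measure at most $\delta_{I+1}$. Then

$$
\Pi=\Phi_I+\chi
$$

is a probe.

*Step 2: what the data determine.* Let $\theta\in E$. With the notation of Lemma 3.1, put

$$
\begin{gathered}
z(t,\sigma)=b\,y(t-\sigma)-S(t-\sigma,t)=Z(t,\sigma)+b\,\Pi(t-\sigma),\\
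\Psi(t,p)=\kappa(p)+\int_0^2G\big(\sigma,p+z(t,\sigma)\big)\,d\sigma,\qquad \Omega(t)=-\partial_sS(t-2,t).
\end{gathered}
$$

By (2.5),

$$
\frac{d}{dt}N_\theta[y](t)=\Psi(t,y(t))-\Omega(t),\qquad 0\le t\le2.\tag{3.3}
$$

Let $t,t'$ lie in the same slot. Since $y=\bar y+\Phi_I+\chi$,

$$
\int_0^2|y(t-\sigma)-y(t'-\sigma)|\,d\sigma\le(C_0+\operatorname{Var}\Phi_I)|t-t'|+2\|\chi\|_{L^1}\le C\varepsilon .
$$

Lemma 2.2(i), applied to $y$ and its shift, then gives

$$
|S(t-\sigma,t-\sigma')-S(t'-\sigma,t'-\sigma')|\le C\varepsilon,\qquad 0\le\sigma'\le\sigma\le2 .
$$

Also $|y(t-2)-y(t'-2)|\le\varepsilon$, because $\|y\|_{[-2,0]}\le1$. These three estimates imply

$$
|\Psi(t,p)-\Psi(t',p)|+|\Omega(t)-\Omega(t')|\le C\varepsilon\qquad\text{for all }p\in\mathbb R.\tag{3.4}
$$

Let $\tilde\theta$ be another element of $E$, and mark its quantities by tildes. The $C^1$ function $N_\theta[y]-N_{\tilde\theta}[y]$ has derivative bounded by $2\varepsilon$ on $[0,2]$. By the choice of $\chi$ and the intermediate value theorem, $y$ takes every value $p\in[-R_*,R_*]$ in every slot. Given $t$ and $p$, apply (3.3) to both models at a time $t'$ in the slot of $t$ with $y(t')=p$. Then (3.4) yields

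$$
\Psi(t,p)-\tilde\Psi(t,p)=\Omega(t)-\tilde\Omega(t)+O(\varepsilon),\qquad 0\le t\le2,\quad |p|\le R_*.\tag{3.5}
$$

*Step 3: expansion in the $i$-th range of amplitudes.* Fix $i$ and put $z_i(t,\sigma)=Z(t,\sigma)+b\,\Phi_i(t-\sigma)$. For each $t$, the functions $z(t,\cdot)$ and $z_i(t,\cdot)$ differ on a set of measure at most $2\delta_{i+1}$. On that set,

$$
G(\sigma,p+z)-G(\sigma,p+z_i)=G(\sigma,z)-G(\sigma,z_i)+O(|p|).
$$

Since $\delta_{i+1}R_{i,K}=\varepsilon$, we obtain, for $|p|\le R_{i,K}$,

$$
\Psi(t,p)=\kappa(p)+\int_0^2G\big(\sigma,p+z_i(t,\sigma)\big)\,d\sigma+\Gamma_i(t)+O(\varepsilon).\tag{3.6}
$$

Here $\Gamma_i(t)=\int_0^2[G(\sigma,z)-G(\sigma,z_i)]\,d\sigma$ does not depend on $p$, and $\Gamma_i(0)=0$.

Let $P_i\le|P|\le R_{i,K}$, and put $h_P=G(\cdot,P)/P$, so that $\|h_P\|_\infty\le L/4$. For every real $a$,

$$
\frac1P\int_0^P[G(\sigma,p+a)-G(\sigma,p)]\,dp=\frac1P\int_0^a[G(\sigma,P+p)-G(\sigma,p)]\,dp=a\,h_P(\sigma)+O\Big(\frac{a^2}{|P|}\Big).
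$$

For $a=z_i(t,\sigma)$ the error is $O(\varepsilon)$, by the choice of $P_i$. Define

$$
Q(t,P)=\frac1P\int_0^P[\Psi(t,p)-\Psi(0,p)]\,dp .
$$

We average (3.6) at the times $t$ and $0$, and subtract. Since $z_i(0,\sigma)=Z(0,\sigma)$, this gives

$$
Q(t,P)=b\,(\Phi_i*h_P)(t)+(Ah_P)(t)+\Gamma_i(t)+O(\varepsilon),
$$

where $h_P$ is extended by zero. The function $\Phi_i\ge0$ has integral $\lambda_i\le1$ and support in $[0,\varepsilon]$. Comparing primitives, we get $\|\Phi_i*h-\lambda_ih\|_*\le\varepsilon\|h\|_\infty$. Subtracting the formula for $P=P_i$ removes $\Gamma_i$, and therefore

$$
\big\|Q(\cdot,P)-Q(\cdot,P_i)-(b\lambda_i+A)(h_P-h_{P_i})\big\|_*\le C\varepsilon.\tag{3.7}
$$

*Step 4: the partition.* For $\theta\in E$ we have $A\in\mathcal A$, by Lemma 3.1. Let $i$ be the least index for which (3.1) holds, and let $j$ be the number of the cell containing $(A,h_{P_i})$. We place $\theta$ in $E_{i,j}$.

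Let $\theta,\tilde\theta\in E_{i,j}$ and $P_i\le|P|\le R_{i,K}$. By (3.5), $Q(t,P)-\tilde Q(t,P)$ is independent of $P$, up to $O(\varepsilon)$. Put

$$
\Delta=(h_P-h_{P_i})-(\tilde h_P-\tilde h_{P_i}),\qquad\text{so that }\|\Delta\|_\infty\le L .
$$

From (3.7) for both models, and from $\|A-\tilde A\|_\square\le\varepsilon$, we get

$$
\|(b\lambda_i+A)\Delta\|_*\le C\varepsilon\le c .
$$

By (3.1), $\|\Delta\|_*\le\gamma$. Since $\|h_{P_i}-\tilde h_{P_i}\|_*\le\varepsilon$, it follows that $\|h_P-\tilde h_P\|_*\le2\gamma$.

Let $R=R_{i,j}$, and recall that $1\le P_i\le\gamma R$. For $|p|<P_i$ we use the trivial bound $\|G(\cdot,p)-\tilde G(\cdot,p)\|_*\le LP_i$. Altogether,

$$
\|G(\cdot,p)-\tilde G(\cdot,p)\|_*\le C\gamma R,\qquad |p|\le R .
$$

Finally, $z(0,\cdot)$ and $\Omega(0)$ are bounded by $C$ for both models, because they depend only on $y|_{[-2,0]}$. So (3.5) at $t=0$ gives

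$$
|\kappa(p)-\tilde\kappa(p)|\le\|G(\cdot,p)-\tilde G(\cdot,p)\|_*+C\le C\gamma R,\qquad |p|\le R .
$$

Hence $\operatorname{dist}_R(\theta,\tilde\theta)\le C\gamma\le\eta$. $\square$

The conclusion remains true, with the same probe and radii, if $\varepsilon$ is decreased in the definition of $E$.

## 4. Controller design

We return to the original time variable and keep $L$ fixed. The controller can evaluate the size of the recent output and the residual of any model:

$$
\rho(t)=\|y\|_{[t-2,t]},\qquad e_\theta=y-v-N_\theta[y].
$$

In this section $y$ is an arbitrary locally Lipschitz signal. We do not assume that it comes from a plant in $\Theta_L$.

### 4.1. Steering with a model

Suppose that at time $t_0$ we have already fixed $v=0$ on $[t_0,t_0+1]$. Given $\theta\in\Theta_L$, define a planned output $\hat y$ by $\hat y=y$ on $[t_0-2,t_0]$ and

$$
\hat y(t)=\begin{cases}N_\theta[\hat y](t)+(t_0+1-t)\,e_\theta(t_0),&t_0\le t\le t_0+1,\\ (t_0+2-t)_+\,\hat y(t_0+1),&t\ge t_0+1.\end{cases}
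$$

The first line is a Volterra equation whose right side equals $y(t_0)$ at $t=t_0$. By Lemma 2.2(i) it has a unique continuous solution. The *steering input for $\theta$* is

$$
v=\hat y-N_\theta[\hat y]\quad\text{on }[t_0+1,t_0+5].\tag{4.1}
$$

It is known at time $t_0$. It vanishes at $t_0+1$ and on $[t_0+4,t_0+5]$.

**Lemma 4.1.** *There is $C_1\ge1$, depending only on $q$ and $L$, such that $\|v\|_{[t_0,t_0+5]}\le C_1\rho(t_0)$ and the following holds. If $\tilde\theta\in\Theta_L$, $|e_\theta(t_0)|\le\varepsilon$ and $\|e_{\tilde\theta}\|_{[t_0,t_0+4]}\le\varepsilon$, then*

$$
\rho(t_0+4)\le C_1(\rho(t_0)+\varepsilon),\tag{4.2}
$$

*and, for every positive $R\ge C_1\rho(t_0)$,*

$$
\rho(t_0+4)\le C_1\big(R\operatorname{dist}_R(\theta,\tilde\theta)^{1/2}+\varepsilon\big).\tag{4.3}
$$

**Proof.** Since $v(t_0)=0$, we have $|e_\theta(t_0)|\le C\rho(t_0)$. Parts (iv) and (ii) of Lemma 2.2 then bound $\|\hat y\|_{[t_0-2,t_0+5]}$ and $\|v\|_{[t_0,t_0+5]}$ by $C\rho(t_0)$. On $[t_0,t_0+4]$,

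$$
\begin{aligned}
y-N_{\tilde\theta}[y]&=v+e_{\tilde\theta},\\
\hat y-N_{\tilde\theta}[\hat y]&=v+(t_0+1-t)_+\,e_\theta(t_0)+N_\theta[\hat y]-N_{\tilde\theta}[\hat y].
\end{aligned}
$$

Lemma 2.2(iv), for the model $\tilde\theta$ and the pair $(y,0)$, gives (4.2). For the pair $(y,\hat y)$ it gives (4.3), by Lemma 2.2(iii) and because $\hat y=0$ on $[t_0+2,t_0+4]$. $\square$

### 4.2. Rounds

By Lemma 2.2(iv) there is $C_2\ge1$ with the following property: if $v=0$ on $[T,T+1]$ and some $\theta\in\Theta_L$ satisfies $\|e_\theta\|_{[T,T+1]}\le\rho(T)$, then $\rho(T+1)\le C_2\rho(T)$.

We apply Theorem 3.1, decreasing $\varepsilon$ if necessary, with

$$
\eta=(2C_1^2)^{-2},\qquad \Lambda=2C_0C_1,\qquad \varepsilon\le(4C_1^2C_2)^{-1}.\tag{4.4}
$$

A *round of level $L$* starts at an integer time $T$ at which $v=0$ has already been fixed on $[T,T+1]$. We put $r=C_2\rho(T)$ and send the scaled probe

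$$
v(t)=r\,\Pi(t-T-1),\qquad T+1\le t\le T+8 .
$$

At the times $t_n=T+7+4n$, $n=0,1,\dots$, we form the set of unfalsified models

$$
\Sigma_n=\{\theta\in\Theta_L:\ \|e_\theta\|_{[T,t_n]}\le\varepsilon r\}.
$$

Suppose that $r>0$ and $\Sigma_0\ne\emptyset$. Since $\varepsilon r\le\rho(T)$, we have $\rho(T+1)\le r$. So Theorem 3.1 applies to the record $y(T+1+\cdot)/r$. By (2.4), each $\theta\in\Sigma_0$ has a unique *label* $\nu$ with $\theta^r\in E_\nu$. Labels stay fixed during the round.

At time $t_n$ the controller uses the first applicable rule:

1. If $\rho(t_n)\le\rho(T)/2$, the round ends in *success*.
2. If $\Sigma_n=\emptyset$, the round ends in *failure*.
3. Otherwise, select by a fixed rule a model $\theta_n\in\Sigma_n$ of least label, and apply its steering input on $[t_n+1,t_n+5]$.

If $r=0$ and $\Sigma_0\neq\emptyset$, then $y=0$ on $[T,t_0]$ by Lemma 2.2(iv). Thus rule 3 is used only when labels are defined. When a round ends at $t_n$, we have $v=0$ on $[t_n,t_n+1]$, so another round can start at once.

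**Lemma 4.2.** *There is an integer $n_L$, depending only on $q$ and $L$, such that every round of level $L$ ends at some $t_n$ with $n\le n_L$, whatever the signal $y$.*

**Proof.** By (2.4) we may assume $r=1$, so that $\rho(T)=1/C_2$. Suppose that rule 3 is used at $t_0,\dots,t_m$. Write $\rho_n=\rho(t_n)$, and let $\nu_n$ be the label of $\theta_n$. The sets $\Sigma_n$ decrease, so $\nu_n$ is nondecreasing. We claim that

$$
C_1\rho_n\le R_{\nu_n},\qquad 0\le n\le m.\tag{4.5}
$$

For $n=0$, Lemma 3.1 gives $C_1\rho_0\le C_1C_0\le R_1$. Assume (4.5) for some $n<m$, and put $R=R_{\nu_n}\ge1$. Lemma 4.1 applies with $\theta=\theta_n$ and $\tilde\theta=\theta_{n+1}$.

If $\nu_{n+1}=\nu_n$, then $\operatorname{dist}_R(\theta_n,\theta_{n+1})\le\eta$. By (4.3) and (4.4),

$$
C_1\rho_{n+1}\le C_1^2(R\sqrt\eta+\varepsilon)\le\tfrac12R+\tfrac14\le R .
$$

If $\nu_{n+1}>\nu_n$, then by (4.2),

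$$
C_1\rho_{n+1}\le C_1R+\tfrac14\le\Lambda R\le R_{\nu_{n+1}} .
$$

This proves (4.5). In particular, $C_1\rho_n\le R_*$, the largest radius.

Now let $0\le n<n'\le m$. Then $\theta_{n'}\in\Sigma_{n+1}$, and rule 1 did not apply at $t_{n+1}$. By (4.3) with $R=R_*$,

$$
\frac1{2C_2}<\rho_{n+1}\le C_1R_*\operatorname{dist}_{R_*}(\theta_n,\theta_{n'})^{1/2}+\frac1{4C_2}.
$$

Thus $\theta_0,\dots,\theta_m$ have mutual distances greater than $(4C_1C_2R_*)^{-2}$. Since $\Theta_L$ is totally bounded for $\operatorname{dist}_{R_*}$, this bounds $m$. $\square$

## 5. Well-posedness and exponential stability of the closed-loop system

The complete controller consists of (2.1), (2.6) and the following schedule:

- Set $v=0$ on $[2,5]$, and start a round of level $1$ at time $T_0=4$.
- When a round ends, start the next one immediately.
- Keep the level after a success, and raise it by one after a failure.

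This controller depends on the plant only through $q$.

**Theorem 5.1.** *Let $q\ne\pm1$. For every $L>0$ there are $M,\mu>0$, depending only on $q$ and $L$, such that the following holds. Let $(k,g)\in\Theta_L$, let $f:\mathbb H\to\mathbb R$ be continuous, let $d\in L^2_{loc}[0,\infty)$, and let $(w_0,w_1)\in\mathbb H$. Then (1.1), connected to the above controller, has a unique solution with $(w,w_t)\in C([0,\infty);\mathbb H)$ and $u\in L^2_{loc}[0,\infty)$. For all $t\ge0$,*

$$
\|(w(\cdot,t),w_t(\cdot,t))\|_{\mathbb H}+\|U\|_{H^1(t,t+1)}+\|u+F\|_{L^2(t,t+1)}\le Me^{-\mu t}\|(w_0,w_1)\|_{\mathbb H}.\tag{5.1}
$$

*The level never exceeds $\lceil L\rceil$. If $d\in L^\infty(0,\infty)$ or $d\in L^2(0,\infty)$, the estimator signals $\xi$ and $\zeta$ are bounded.*

**Proof.** We may assume that $L$ is an integer. Let $\theta=(k,g)$.

*Well-posedness.* All decisions are taken at integer times. By (2.6), the restriction of $U$ to $[n,n+1]$ is determined by the measurements up to time $n$. It belongs to $H^1$, and the pieces join continuously. Lemma 2.1 therefore determines $w$ uniquely on successive unit intervals. Then (2.2) determines $u\in L^2_{loc}$, and (2.1) determines $\xi$ and $\zeta$. By (2.7) and Lemma 2.2(ii), $y$ is locally Lipschitz on $[2,\infty)$, as Section 4 requires.

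*Initial interval.* Lemma 2.1 gives (5.1) for $0\le t\le3$. Together with Lemma 2.2(iv), it also gives

$$
\rho(4)\le C\sup_{[0,2]}|y|\le C\|(w_0,w_1)\|_{\mathbb H}.
$$

*Decay of $y$.* By (2.7), the true plant has residual $e_\theta=0$. A round of level $L$ therefore cannot fail. Hence all levels are at most $L$, and there are at most $L-1$ failures.

Let $T_0<T_1<\cdots$ be the starting times of the rounds. Lemma 4.2, applied to the levels $1,\dots,L$, gives $T_{m+1}-T_m\le\tau$, where $\tau$ depends only on $q$ and $L$.

In a round starting at $T_m$, the input on $[T_m,T_m+7]$ has norm at most $C\rho(T_m)$. On each later interval $[t_n,t_{n+1}]$ it has norm at most $C\rho(t_n)$. We apply Lemma 2.2(iv) to (2.7) on each of these intervals. Their number is bounded, so

$$
\|y\|_{[T_m-2,\,T_{m+1}]}\le B\rho(T_m),\tag{5.2}
$$

with $B\ge1$ depending only on $q$ and $L$.

A success at least halves $\rho$, and a failure multiplies it by at most $B$. Therefore

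$$
\rho(T_m)\le(2B)^{L}\,2^{-m}\rho(4).
$$

With $\mu=(\ln2)/\tau$, this and (5.2) give

$$
\|y\|_{[t-1,t+2]}\le Ce^{-\mu t}\|(w_0,w_1)\|_{\mathbb H},\qquad t\ge3 .
$$

*Decay of the state.* Let $t\ge3$. By (2.3), (2.5) and Lemma 2.2(i), the supremum and the Lipschitz constant of $w$ on $[0,1]\times[t,t+1]$ are at most $C\|y\|_{[t-1,t+2]}$. Since the state is continuous in $\mathbb H$ and $U=w(1,\cdot)$, this bounds the first two terms of (5.1). Lemma 2.1 then bounds $u+F=w_x(1,\cdot)$.

*Estimator signals.* The function $t\mapsto f(w(\cdot,t),w_t(\cdot,t))$ is continuous and tends to $f(0,0)$, so it is bounded. If $d\in L^\infty$ or $d\in L^2$, then (5.1) gives $\sup_t\|u\|_{L^2(t,t+1)}<\infty$. Hence $\xi=-\zeta$ is bounded. $\square$

**Remark 5.1.** Only finitely many models need to be tested at each level. Lemma 4.2 and (5.2) keep the same constants if $\Sigma_n$ is restricted to those $\theta$ for which $\theta^r$ lies in a prescribed subset of $\Theta_L$. For a plant in $\Theta_L$, the norm of $y$ during a round of level $L$ is at most $Br$. By Lemma 2.2(iii), a sufficiently fine finite net of $\Theta_L$ for $\operatorname{dist}_{CB}$ then provides a model that is not falsified during that round. This is all that the proof requires.

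## 6. The wave equation with unmatched disturbances

The stability mechanism does not depend on the data being reproduced exactly by a model. To show this, we replace the first two lines of (1.1) by

$$
\left\{\begin{array}{l}
w_{tt}(x,t)=w_{xx}(x,t)+g(x,w(x,t))+d_1(x,t),\\[1mm]
w_x(0,t)=-q\,w_t(0,t)-k(w(0,t))-d_0(t),
\end{array}\right.\tag{6.1}
$$

where $d_0$ and $d_1$ are unknown bounded measurable functions. Put $D=\|d_0\|_\infty+\|d_1\|_\infty$.

In this section a bound $L$ is assumed known, but $D$ is not. We use the controller of Section 5 with every round at level $L$.

**Theorem 6.1.** *Let $q\ne\pm1$ and $L>0$ be known. There are $M,\mu>0$, depending only on $q$ and $L$, such that for all $(k,g)\in\Theta_L$, all $f,d,w_0,w_1$ as in Theorem 5.1, and all bounded measurable $d_0,d_1$, the closed-loop system has a unique solution, and*

$$
\|(w(\cdot,t),w_t(\cdot,t))\|_{\mathbb H}\le Me^{-\mu t}\|(w_0,w_1)\|_{\mathbb H}+MD,\qquad t\ge0 .
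$$

**Proof.** The proof of Lemma 2.1 allows bounded sources, and they add $CD$ to its estimate. This gives well-posedness as before, and the required bound for $t\le3$.

Formula (2.3) holds with $S$ replaced by a function $S^d$, whose equation has the additional term

$$
S^0(s,t)=\int_s^t\Big[\tfrac12d_0(\tau)+\tfrac14\int_0^{\tau-s}d_1\big(\tfrac\sigma2,\tau-\tfrac\sigma2\big)\,d\sigma\Big]d\tau .
$$

The supremum and the Lipschitz constant of $S^0$ are at most $CD$. The Gronwall argument of Lemma 2.2 gives $|S^d-S_\theta[y]|\le CD$. Formulas (2.5) apply to $S^d-S^0$, so the Lipschitz constant of $S^d-S_\theta[y]$ is also at most $CD$. Hence the residual of the true plant satisfies

$$
\|e_\theta\|_{[2,\infty)}\le C_3D,
$$

with $C_3$ depending only on $q$ and $L$.

Lemma 4.2 holds for every signal, so the rounds still have bounded length. Lemma 2.2(iv) now gives

$$
\rho(4)\le C\big(\|(w_0,w_1)\|_{\mathbb H}+D\big),\qquad \|y\|_{[T_m-2,T_{m+1}]}\le C(\rho(T_m)+D).
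$$

If $\varepsilon C_2\rho(T_m)\ge C_3D$, the true plant is not falsified during the round, so the round succeeds. Otherwise $\rho(T_m)\le CD$, and hence $\rho(T_{m+1})\le CD$. In both cases

$$
\rho(T_{m+1})\le\tfrac12\rho(T_m)+CD .
$$

It follows that $\|y\|_{[t-1,t+2]}\le Ce^{-\mu t}\|(w_0,w_1)\|_{\mathbb H}+CD$ for $t\ge3$. The supremum and the Lipschitz constant of $w$ on $[0,1]\times[t,t+1]$ are at most $C(\|y\|_{[t-1,t+2]}+D)$, which completes the proof. $\square$

## 7. Conclusion

One controller, using the two end displacements, exponentially stabilizes the string (1.1) for all time-invariant globally Lipschitz force laws $g(x,w)$ and $k(w)$ that vanish at $w=0$, provided the wave speed and $q\ne\pm1$ are known. It does so under an arbitrary matched disturbance. In particular, this class of plants has no critical Lipschitz constant of the Xie–Guo type.

We have not determined whether the decay rate can be prescribed, how fast the overshoot must grow with $L$, or whether the unknown in-domain force may also depend on $w_t$ and $w_x$.
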